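# Multiplicative Deterministic Equivalents for Weak-to-Strong Random Feature Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A model fitted to the predictions of another model can be more accurate than its supervisor. For random feature ridge regression (RFRR), Wu, Chen, Misiakiewicz and Mondelli (2026) derived a deterministic equivalent for the test error of such a student. They proved an additive approximation bound and conjectured a multiplicative one. Under the same concentration assumption, we prove a multiplicative bound for arbitrary spectra and square-integrable targets. It covers ridgeless training and any number of teacher–student rounds. The relative error consists of the conjectured sampling term and an additional effective-rank term. The additional term disappears for the noise-averaged error under the regularity condition of the one-stage theory, but it is unavoidable in general, even with noiseless labels. For power-law spectra we obtain the sharp worst-case rate. As a consequence, away from the interpolation peak, the scaling laws of the deterministic equivalent are also those of the trained student.

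## 1 Introduction

Labels produced by a trained model are now a common source of supervision. Burns et al. (2023) observed that a student trained on such labels can surpass its teacher, an effect called *weak-to-strong generalization* (W2SG). Wu et al. (2026) studied it in RFRR. They introduced a deterministic equivalent $\mathsf R$ for the student's test error $\mathcal R$, and showed that $\mathsf R$ can decay with a better exponent than the teacher's equivalent.

To draw the same conclusion for $\mathcal R$, the approximation error must be small compared with $\mathsf R$. Their Theorem 2 bounds $|\mathcal R-\mathsf R|$ by a quantity of order at least $\|\beta_*\|^2/\sqrt{n_{\mathsf t}}$, where $\beta_*$ is the target and $n_{\mathsf t}$ the number of true labels. It therefore cannot resolve any faster decay. As printed, the bound also contains the trace $\operatorname{Tr}(\Lambda_0(\Sigma+\mu_{\mathsf t,2})^{-1})$, which diverges for an infinite spectrum. Wu et al. conjecture that, for a broad class of spectra and targets, their rate holds for the *relative* error. Typically, this rate is the inverse square root of the smallest sample size or width, up to logarithms.

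This paper gives a relative-error theory. The results are the following.

- We prove a **multiplicative deterministic equivalent** for any number of rounds (Theorem 1). The relative error does not depend on the target or on the noise levels, and no lower bound on the ridge penalties is needed.
- We obtain the **conjectured rate** for the noise-averaged error, under the condition that Defilippis et al. (2024) use for a single model (Theorem 2).
- For power-law spectra, the relative error is $O_P(\mathsf k^{-1/2})$, where $\mathsf k$ is the number of directions learned in every round (Corollary 1). A **matching lower bound** shows that the conjectured rate fails on this class, with or without label noise (Theorem 3).

The main tool is a Hanson–Wright-type inequality for the fluctuation of a ridge resolvent (Theorem 4). It accepts an arbitrary weight matrix, so it can be applied repeatedly without losing relative accuracy.

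## 2 Related work

**Weak-to-strong generalization.** Two-stage linear models are analyzed by Ildiz et al. (2025) and Moniri and Hassani (2025). Zeinalpour and Najafi (2026) derive asymptotic phase diagrams for ridgeless linear and random feature students. Oliveira and Paquette (2026) treat random feature networks and state their theorems for the deterministic equivalent. Repeated retraining of linear models is studied by Dohmatob et al. (2024). The closest work is Wu et al. (2026). The two-stage formula is theirs, as is the strategy of integrating out one stage at a time.

**Random features and deterministic equivalents.** Dimension-free multiplicative bounds for a single model are due to Cheng and Montanari (2024) for ridge regression, Misiakiewicz and Saeed (2024) for kernels, and Defilippis et al. (2024) for RFRR. The last result concerns the noise-averaged error, and it requires a positive penalty and Assumption 2 below. Optimal anisotropic resolvent bounds in the proportional regime are proved by Knowles and Yin (2017) and, under concentration of quadratic forms alone, by Ma and Misiakiewicz (2026).

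**Proof techniques.** We reveal the samples one at a time while removing a compensating ridge term. This interpolation comes from Cheng and Montanari (2024), and Cheng (2026) uses a deterministic compensation, as we do. Operator norms are controlled by the barrier method of Batson et al. (2012), in the randomized form of Srivastava and Vershynin (2013). Our addition is the control of weighted second-order functionals with a Frobenius-norm error.

## 3 Setting

**Random feature model.** Let $\varphi(x;w)=\sum_{i=1}^d\xi_i\psi_i(w)\phi_i(x)$, where $d\le\infty$ and $\xi_i>0$. The families $(\phi_i)$ and $(\psi_i)$ are orthonormal under the input and weight distributions. Write $g=(\phi_i(x))_i$, $\psi=(\psi_i(w))_i$ and $\Sigma=\operatorname{diag}(\xi_i^2)$, with $\operatorname{Tr}\Sigma<\infty$. The target is $\langle\beta_*,g\rangle$ with $\|\beta_*\|<\infty$. Throughout we use Assumption 1 of Wu et al. (2026), in whitened form.

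**Assumption 1.** For $z\in\{g,\psi\}$, every $u>0$, and every positive semidefinite (p.s.d.) matrix $X$ with finitely many nonzero entries,
$$\mathbb P\big(|z^\top Xz-\operatorname{Tr}X|>u\|X\|_F\big)\le \mathsf C_xe^{-u/\mathsf C_x}.$$

**Weak-to-strong training.** Set $\beta_0=\beta_*$. Stage $\ell=1,\dots,L$ draws $n_\ell$ fresh inputs and $p_\ell$ fresh weights. Its labels are $\langle\beta_{\ell-1},g\rangle$ plus independent $\mathcal N(0,\tau_\ell^2)$ noise. It runs RFRR with penalty $\lambda_\ell\ge0$ and outputs
$$\beta_\ell=\hat\Sigma G^\top(G\hat\Sigma G^\top+\lambda_\ell)^{-1}y,\qquad \hat\Sigma=\Sigma^{1/2}\Psi^\top\Psi\Sigma^{1/2}/p_\ell .$$
Here $y$ is the label vector, and the rows of $G$ and $\Psi$ are the sampled copies of $g$ and $\psi$. For $\lambda_\ell=0$ we take the limit $\lambda_\ell\downarrow0$ and assume $d>n_\ell\wedge p_\ell$. The test error is
$$\mathcal R=\|\beta_*-\beta_L\|^2 .$$
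The teacher–student problem is the case $L=2$, $\tau_2=0$. There we also label the two stages $\mathsf t$ and $\mathsf s$.

**Fixed points.** We omit the stage index when a single stage is considered. Let $H=\Sigma(\Sigma+\mu)^{-1}$ and $t=\operatorname{Tr}H$, where $\mu>0$ is the unique solution with $t\le n\wedge p$ of
$$\mu\,(1-t/n)(1-t/p)=\lambda/n. \tag{1}$$
Then $\mu$ and $\nu=\mu(1-t/p)$ are the fixed points called $\mu_2$ and $\mu_1$ by Wu et al.

**Functionals.** Define
$$W=H(I-H),\qquad w=\operatorname{Tr}W,\qquad M=p-\operatorname{Tr}H^2=p-t+w,$$
$$D=H^2+\frac wMW,\qquad E=(I-H)^2+\frac wMW,\qquad N=n-\operatorname{Tr}D,\qquad\kappa=\frac nN .$$
Since $w\le M$, we have
$$W,D\preceq H,\qquad W,E\preceq I-H,\qquad N=n-t+\frac{w(p-t)}{w+p-t}. \tag{2}$$
In the notation of Wu et al., $\Upsilon(A)=\operatorname{Tr}(AD)/n$, $\chi(A)=\operatorname{Tr}(AW)/(\mu M)$ and $\kappa=1/(1-\Upsilon)$. We assume $N>0$, which excludes only the case $\lambda=0$, $n=p$.

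## 4 Deterministic equivalents of the test error

### 4.1 Test error of the student

**Definition 1 (Deterministic equivalent).** Let $J\ge0$ be a quadratic polynomial with quadratic part $x^\top Ax$. A stage acts on $J$ by
$$(\mathcal TJ)(x)=J(Hx)+\frac{\operatorname{Tr}(AW)}M\,x^\top Wx+\frac{\operatorname{Tr}(AD)}N\,(\tau^2+x^\top Ex). \tag{3}$$
Set $J_L(x)=\|\beta_*-x\|^2$ and $J_{\ell-1}=\mathcal T_\ell J_\ell$. The deterministic equivalent is $\mathsf R=J_0(\beta_*)$.

The quadratic part $A_\ell$ of $J_\ell$ is diagonal, and it does not depend on the target or the noise levels. In the teacher–student problem,
$$A_1=D_{\mathsf s}+(\kappa_{\mathsf s}-1)E_{\mathsf s}.$$
This is the operator $\Lambda_0$ of Wu et al., and $\mathsf R$ is exactly their $\mathsf R_{\mathsf s}$.

Write $\operatorname{er}(X)=\operatorname{Tr}X/\|X\|$ for the effective rank of a p.s.d. operator. The approximation rate is expressed through
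$$\mathcal E_\ell=\frac{\log(en_\ell/N_\ell)}{\sqrt{N_\ell}}+\frac{\log(ep_\ell/M_\ell)}{\sqrt{M_\ell}},\qquad 
\mathsf r_\ell=\min\big\{\operatorname{er}(A_\ell H_\ell^2),\operatorname{er}(A_\ell W_\ell),\operatorname{er}(W_\ell)\big\}.$$

**Theorem 1.** There is a constant $C$, depending only on $\mathsf C_x$, with the following property. Let $q\ge2$ and $Q=Cq^C$, and suppose that $Q\mathcal E_\ell\le1$ for every $\ell$. Then, with probability at least $1-Le^{-q}$,
$$|\mathcal R-\mathsf R|\le\Big[\exp\Big(Q\sum_{\ell=1}^L\big(\mathcal E_\ell+\mathsf r_\ell^{-1/2}\big)\Big)-1\Big]\,\mathsf R .$$

### 4.2 The conjectured rate

The next condition is Assumption 2 of Wu et al. (2026), taken from Defilippis et al. (2024). We impose it at both stages, and only for Theorem 2.

**Assumption 2.** For $H\in\{H_{\mathsf t},H_{\mathsf s}\}$ and some $\mathsf C_*\ge 1$,
$$\operatorname{Tr}H\le\mathsf C_*\operatorname{Tr}H^2,\qquad \beta_*^\top(I-H)\beta_*\le\mathsf C_*\|(I-H)\beta_*\|^2 .$$

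**Theorem 2.** In the teacher–student problem, let $\bar{\mathcal R}$ be the expectation of $\mathcal R$ over the label noise only. Under Assumption 2 and the hypothesis of Theorem 1, with probability at least $1-e^{-q}$,
$$|\bar{\mathcal R}-\mathsf R|\le Q\,\mathsf C_*^3\,\kappa_{\mathsf t}\kappa_{\mathsf s}\,(\mathcal E_{\mathsf t}+\mathcal E_{\mathsf s})\,\mathsf R .$$

Both theorems are proved in Appendix A, using the estimates of Appendices B–D.

**Discussion.** If $n/N$ and $p/M$ are bounded, then $\mathcal E\asymp n^{-1/2}+p^{-1/2}$. Taking $q$ logarithmic in the smallest sample size or width, Theorem 2 then gives the conjectured rate with polynomially small failure probability. Theorem 1 dispenses with both Assumption 2 and the averaging, at the price of the terms $\mathsf r_\ell^{-1/2}$. Its constant does not depend on $L$, so the errors of successive rounds add up as long as their sum is small.

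## 5 Scaling laws for the test error

Let $d=\infty$ and $\xi_i^2=i^{-\alpha}$ with $\alpha>1$. The source condition with exponent $r>0$ is $\beta_{*,i}^2=i^{-1-2\alpha r}$. For $r>1/2$, we have $\beta_*^\top(I-H)\beta_*\asymp\mu$ but $\|(I-H)\beta_*\|^2=o(\mu)$. Hence Assumption 2 does not hold uniformly for these targets, even for the teacher. Theorem 1 still applies to them.

We keep each stage away from the interpolation peak: for a fixed $c_1\in(0,1)$,
$$|n_\ell-p_\ell|\ge c_1(n_\ell\vee p_\ell)\qquad\text{or}\qquad\lambda_\ell\ge c_1n_\ell^{1-\alpha}. \tag{4}$$
Set
$$\mathsf k_\ell=\min\{n_\ell,\ p_\ell,\ (n_\ell/\lambda_\ell)^{1/\alpha}\},\qquad \mathsf k=\min_\ell\mathsf k_\ell .$$

**Corollary 1.** Assume (4), and let $C$ depend also on $\alpha,c_1,L$. If $\mathsf k\ge Q^2$, then for any target and noise levels, with probability at least $1-Le^{-q}$,
$$|\mathcal R-\mathsf R|\le Q\,\mathsf k^{-1/2}\,\mathsf R .$$

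### 5.1 Weak-to-strong generalization

In the parametrization of Wu et al., $\mathsf k_{\mathsf t}=n_{\mathsf t}^{z_{\mathsf t}}$ and $\mathsf k_{\mathsf s}=n_{\mathsf t}^{z_{\mathsf s}}$. Condition (4) then fails only if some stage has $n=p$ and $\lambda\ll n^{1-\alpha}$. In all other cases with $z_{\mathsf t},z_{\mathsf s}>0$,
$$\mathcal R/\mathsf R=1+O_P\big(n_{\mathsf t}^{-(z_{\mathsf t}\wedge z_{\mathsf s})/2}\big).$$
The case $L=1$ covers the teacher. Every comparison of decay exponents between the two equivalents therefore holds for the trained models. This includes the bias-reduction regime of Wu et al., which requires $r>1/2$.

**Example.** Let $r<1/2$, $\tau_{\mathsf t}=1$ and $n_{\mathsf t}=n_{\mathsf s}=p_{\mathsf s}=n$. Choose $\lambda_{\mathsf s}$ so that $\mathsf k_{\mathsf s}=n^{1/(1+2\alpha r)}$. For any teacher satisfying (4) with $\mathsf k_{\mathsf t}\ge\mathsf k_{\mathsf s}$, we have $\mathsf R\asymp\mathsf k/n$. So the student attains the minimax rate $n^{-2\alpha r/(1+2\alpha r)}$ with high probability. One admissible teacher has $\lambda_{\mathsf t}=0$ and $p_{\mathsf t}=2n$, and its own error stays of constant order.

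### 5.2 Sharpness

**Theorem 3.** Consider the teacher–student problem under (4). There is $c>0$, depending only on $\mathsf C_x,\alpha,c_1$, such that the following holds for $\mathsf k\ge1/c$ and every real number $x$.

(a) For every target,
$$\mathbb P\big(|\mathcal R-x|\ge c\,\tau_{\mathsf t}^2\sqrt{\mathsf k}/n_{\mathsf t}\big)\ge c .$$

(b) Let $\psi$ have i.i.d. standard Gaussian coordinates, and let $\alpha=3$, $r=2$, $\tau_{\mathsf t}=0$. Take all sample sizes and widths equal to $n$, with $\lambda_{\mathsf t}=1/n$ and $\lambda_{\mathsf s}=n^{1/4}$. Then $\mathsf k=n^{1/4}$ and
$$\mathbb P\big(|\mathcal R-x|\ge c\,\mathsf k^{-1/2}\,\mathsf R\big)\ge c .$$

The proofs for this section are in Appendix E.

**Discussion.** By (a), the rate $\mathsf k^{-1/2}$ is sharp whenever $\mathsf R\asymp\tau_{\mathsf t}^2\mathsf k/n_{\mathsf t}$, and no other deterministic centering improves it.

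Consider the Example with $p_{\mathsf t}=n$ and $\lambda_{\mathsf t}=\lambda_{\mathsf s}$, and also the model in (b). In both, all sizes equal $n$ and both penalties exceed $n^{1-\alpha}$. The parameters $\rho,\tilde\rho$ of Wu et al. are then polylogarithmic, so the conjectured rate is $n^{-1/2}$ up to logarithms. The true rates are $n^{-1/(2+4\alpha r)}$ and $n^{-1/8}$. The first model satisfies Assumption 2, and the second has no label noise. Thus neither the averaging nor Assumption 2 can be dropped from Theorem 2.

## 6 Conclusion

The weak-to-strong formula for RFRR is accurate in relative error once the effective sample sizes and effective ranks are large. For power-law spectra, its worst-case accuracy is set by the number of learned directions. Our analysis retains Assumption 1 and does not optimize the power of $q$. The lower bounds are proved only for power-law spectra.

## References

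- J. Batson, D. Spielman, N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- C. Burns et al. (2023). Weak-to-strong generalization: eliciting strong capabilities with weak supervision. arXiv:2312.09390.
- C. Cheng (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.
- C. Cheng, A. Montanari (2024). Dimension free ridge regression. *Ann. Statist.*
- L. Defilippis, B. Loureiro, T. Misiakiewicz (2024). Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
- E. Dohmatob, Y. Feng, J. Kempe (2024). Model collapse demystified: the case of regression. arXiv:2402.07712.
- M. E. Ildiz et al. (2025). High-dimensional analysis of knowledge distillation: weak-to-strong generalization and scaling laws. *ICLR*.
- A. Knowles, J. Yin (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields*.
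- R. Ma, T. Misiakiewicz (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
- T. Misiakiewicz, B. Saeed (2024). A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
- B. Moniri, H. Hassani (2025). On the mechanisms of weak-to-strong generalization: a theoretical perspective.
- D. Oliveira, E. Paquette (2026). Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044.
- N. Srivastava, R. Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*
- D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
- M. Zeinalpour, A. Najafi (2026). An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835.

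---

# Appendix

## Notation

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. In Appendices A–D, the constants $C,c$ and those in $O(\cdot)$ depend only on $\mathsf C_x$. We write $a\lesssim b$ for $a\le Cq^Cb$. The constant in $Q$ is chosen last, so that any quantity $\lesssim1/Q$ is as small as needed.

Symmetrize $X$, split it into positive and negative parts, and integrate the tail in Assumption 1. For every square matrix $X$ and every $q\ge1$, this gives
$$\|z^\top Xz-\operatorname{Tr}X\|_{L^q}\le Cq\|X\|_F,\qquad\text{hence}\qquad\big\|\,\|Bz\|\,\big\|_{L^q}\le C\sqrt q\,\|B\|_F. \tag{HW}$$
This property survives, with a new constant, if we append any number of independent standard Gaussian coordinates to $z$. For the cross terms, condition on $z$ and use the second bound.

## A Proofs of Theorems 1 and 2

Each inequality between random quantities in this appendix holds with probability at least $1-Ce^{-q}$. We use a bounded number of them per stage. Increasing $q$ by a constant then gives the stated probabilities.

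### A.1 Reduction

It suffices to prove Theorem 1, and inequalities (13) and (14) below, for $d<\infty$ and positive penalties.

Indeed, for positive penalties, $\mathcal R$ and $\bar{\mathcal R}$ are continuous functions of finitely many random variables. These are the noises, the sampled values of $\varphi$ and of the target, and the $L^2$ inner products among the sampled features and the target. If we truncate to the first $d'$ coordinates, each of them converges in probability as $d'\to\infty$. Assumption 1 is preserved by truncation, and all deterministic quantities converge by dominated convergence. The estimators and the deterministic quantities also converge as $\lambda_\ell\downarrow0$. Non-strict inequalities pass to both limits by the portmanteau theorem, after doubling $C$.

### A.2 Representation of one stage

Fix a stage with deterministic input $\beta$ and output $\hat\beta$. Put
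$$\hat H=\hat\Sigma(\hat\Sigma+\nu)^{-1},\qquad \hat N=n-\operatorname{Tr}\hat H^2,\qquad \vartheta'=\log(ep/M).$$

**Features.** Apply Theorem 4 to $\Psi$, with sample size $p$, matrix $H$ and $\eta=\nu/\mu=1-t/p$. Its parameters $N,\vartheta$ are then $M,\vartheta'$. Call the resulting matrix $S'$. Multiplying (15) on the right by $I-H$ gives
$$(I+HS')(I-H)=\big(I+\Sigma\Psi^\top\Psi/(p\nu)\big)^{-1}=\Sigma^{1/2}(I-\hat H)\Sigma^{-1/2}.$$
Therefore
$$\hat H=H-\Theta,\qquad\Theta=W^{1/2}S'W^{1/2}. \tag{5}$$
By Corollary 2 and (2), for every deterministic p.s.d. matrix $A$,
$$|\operatorname{Tr}A(\hat H^2-D)|\lesssim\mathcal E\operatorname{Tr}(AH),\qquad|\operatorname{Tr}A((I-\hat H)^2-E)|\lesssim\mathcal E\operatorname{Tr}(A(I-H)). \tag{6}$$

**Lemma 1.** $|\operatorname{Tr}\hat H-t|\lesssim\mathcal E\sqrt N$ and $|\hat N-N|\lesssim\mathcal EN$.

*Proof.* First, $\vartheta'/\sqrt N\le2\mathcal E$. This is clear if $N\ge M$. Otherwise it follows from $p/M=1+\operatorname{Tr}H^2/M\le2n/N$.

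For $u\ge0$, define $\mu(u)$ and $t(u)=\operatorname{Tr}\Sigma(\Sigma+\mu(u))^{-1}$ by
$$\mu(u)(p-t(u))=pe^u\nu ,$$
and let $\hat t(u)=\operatorname{Tr}\hat\Sigma(\hat\Sigma+e^u\nu)^{-1}$. The corresponding value of $M$ increases with $u$. So (5) and (17) give $|\hat t(u)-t(u)|\lesssim\vartheta'$ for each fixed $u$. The case $u=0$ is the first claim.

Differentiating the defining equation, with all quantities evaluated at $u$, gives
$$(\log\mu)'=\frac{p-t}{p-t+w},\qquad(\log(p-t))'=\frac w{p-t+w},\qquad -t'=\Big(\frac1w+\frac1{p-t}\Big)^{-1}.$$
Since $|d\log w/d\log\mu|\le1$, we get $|t''|\le|t'|$. Direct differentiation gives $|\hat t''|\le|\hat t'|$.

Now compare the difference quotients of $t$ and $\hat t$ over $[0,u]$ with $u=N^{-1/2}$. Using $|t'(0)|\le N$, we obtain
$$|\hat t'(0)-t'(0)|\lesssim u|t'(0)|+\vartheta'/u\lesssim\vartheta'\sqrt N .$$
Finally, $N=n-t(0)-t'(0)$ by (2), and $\hat N=n-\hat t(0)-\hat t'(0)$. ∎

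**Inputs.** Condition on the features. Append the standardized noise to $g$, and extend $\hat\Sigma$ and $\hat H$ by zero. The labels become $Z(\beta\oplus\tau)$, where $Z$ is the extended data matrix.

Apply Theorem 4 with matrix $\hat H$ and $\eta=\lambda/(n\nu)=1-t/n$. By Lemma 1, its parameter $\epsilon$ satisfies $\epsilon\lesssim\mathcal E$. Identity (15) gives $(I+\hat HS)(I-\hat H)=(I+\hat\Sigma Z^\top Z/\lambda)^{-1}$. Hence
$$\hat\beta=\hat H\beta-\hat HSb,\qquad b=(I-\hat H)\beta\oplus\tau. \tag{7}$$

### A.3 Deterministic equivalent for one stage

**Proposition 1.** Let $J\ge0$ have a diagonal quadratic part $A\succ0$. Put
$$\bar J=(\mathcal TJ)(\beta),\qquad \mathsf b=\tau^2+\beta^\top(I-H)\beta,\qquad \varrho=\mathcal E+\mathsf r^{-1/2},$$
where $\mathsf r$ is computed from $A$ as in Section 4. Then
$$|J(\hat\beta)-\bar J|\lesssim\varrho\,\bar J, \tag{8}$$
$$|J(\hat\beta)-\bar J|\lesssim\mathcal E\,(\bar J+\kappa\|A\|\mathsf b). \tag{9}$$

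*Proof.* Write $J(x)=\|Bx-f\|^2+\min J$ with $B=A^{1/2}$. Set
$$\hat J=J(\hat H\beta)+\operatorname{Tr}(A\hat H^2)\,\|b\|^2/\hat N .$$

*Proof of (8).* Insert (5) into the three quantities $J(\hat H\beta)$, $\operatorname{Tr}(A\hat H^2)$ and $\|b\|^2$. The factor to the left of $S'$ is $BW^{1/2}$ in the first two and $W^{1/2}$ in the third. By Corollary 2, up to relative errors $\lesssim\varrho$, they equal
$$J(H\beta)+\frac{\operatorname{Tr}(AW)}M\beta^\top W\beta,\qquad\operatorname{Tr}(AD),\qquad\tau^2+\beta^\top E\beta .$$
With Lemma 1, this gives $|\hat J-\bar J|\lesssim\varrho\bar J$.

Let $\bar f=BH\beta-f$ and $\hat f=\bar f-B\Theta\beta$. By (7), (16) and (18),
$$|J(\hat\beta)-\hat J|\lesssim\frac{\|b\|^2}N\Big(\|\hat HA\hat H\|_F+\mathcal E\operatorname{Tr}(A\hat H^2)\Big)+\frac{\|b\|}{\sqrt N}\|\hat HB\hat f\| .$$
Since $\|b\|^2\operatorname{Tr}(AD)/N\lesssim\bar J$, it remains to prove
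$$\|\hat HA\hat H\|_F\lesssim\varrho\operatorname{Tr}(AD),\qquad\|\hat HB\hat f\|^2\lesssim\varrho^2\operatorname{Tr}(AD)\,\bar J. \tag{10}$$

We use $\|X\|_F\le\operatorname{er}(X)^{-1/2}\operatorname{Tr}X$ for p.s.d. $X$. By (16) with weight $AW$,
$$\Theta A\Theta=\frac{\operatorname{Tr}(AW)}MW^{1/2}(I+\Xi)W^{1/2},\qquad\|1_\Omega\, v^\top\Xi v\|_{L^q}\lesssim\varrho\|v\|^2\ \text{ for all }v .$$
Lemma 3 and $\operatorname{er}(W)\ge\mathsf r$ now give
$$\|\Theta A\Theta\|_F\lesssim\varrho\,\frac{w\operatorname{Tr}(AW)}M,\qquad\|\Theta A\Theta\beta\|^2\lesssim\varrho^2\,\frac{w\operatorname{Tr}(AW)}M\cdot\frac{\operatorname{Tr}(AW)}M\beta^\top W\beta. \tag{11}$$
Recall that $\operatorname{Tr}(AD)=\operatorname{Tr}(AH^2)+w\operatorname{Tr}(AW)/M$. The first bound in (10) follows from (11) and $\hat HA\hat H\preceq2AH^2+2\Theta A\Theta$.

For the second bound, expand
$$\hat HB\hat f=HB\hat f-\Theta B\bar f+\Theta A\Theta\beta .$$
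The last term is covered by (11). For the other two, we have $\|HB\hat f\|^2\lesssim\|AH^2\|\bar J$, and Corollary 2 gives $\|\Theta B\bar f\|^2\lesssim(w/M)\|AW\|\bar J$. Both right-hand sides are at most $\operatorname{Tr}(AD)\bar J/\mathsf r$. This proves (10), and hence (8).

*Proof of (9).* Use the last bound of Corollary 2 instead. The error in $J(\hat H\beta)$ is $\lesssim\mathcal E(\bar J+\|A\|\mathsf b)$. By (6), the errors in $\operatorname{Tr}(A\hat H^2)$ and $\|b\|^2$ are $\lesssim\mathcal En\|A\|$ and $\lesssim\mathcal E\mathsf b$. Their equivalents are at most $n\|A\|$ and $\mathsf b$. Thus
$$|\hat J-\bar J|\lesssim\mathcal E(\bar J+\kappa\|A\|\mathsf b).$$
Applying the same corollary to (7) gives $|J(\hat\beta)-\hat J|\lesssim\mathcal E(\hat J+\|A\|\|b\|^2)$. ∎

### A.4 Proof of Theorem 1

Apply (8) to stage $\ell$, conditionally on $\beta_{\ell-1}$. This gives
$$|J_\ell(\beta_\ell)-J_{\ell-1}(\beta_{\ell-1})|\le Q\varrho_\ell\,J_{\ell-1}(\beta_{\ell-1}).$$
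We have $J_0(\beta_0)=\mathsf R$ and $J_L(\beta_L)=\mathcal R$. A union bound and induction give
$$|\mathcal R-\mathsf R|\le\Big[\prod_\ell(1+Q\varrho_\ell)-1\Big]\mathsf R .\qquad∎$$

### A.5 Proof of Theorem 2

Let $\mathcal E=\mathcal E_{\mathsf t}+\mathcal E_{\mathsf s}$. Decompose
$$\bar{\mathcal R}=\mathcal B+\mathcal V,\qquad \mathsf R=\mathsf B+\tau_{\mathsf t}^2\mathsf v/N_{\mathsf t},\qquad \mathsf v=\operatorname{Tr}(A_1D_{\mathsf t}),$$
where $\mathcal B$ and $\mathsf B$ are the values at $\tau_{\mathsf t}=0$.

**Bias.** Let $\mathsf b_\ell=\beta_*^\top(I-H_\ell)\beta_*$. By (2), the last two terms of (3) sum to at most $\kappa\|A\|(\tau^2+x^\top(I-H)x)$. Also $\|A_1\|\le\kappa_{\mathsf s}$. Hence
$$\|(I-H_{\mathsf s}H_{\mathsf t})\beta_*\|^2\le\mathsf B\le2\kappa_{\mathsf t}\kappa_{\mathsf s}(\mathsf b_{\mathsf t}+\mathsf b_{\mathsf s}). \tag{12}$$
Three applications of (9), all without noise, give
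$$\|\beta_{\mathsf t}-\beta_*\|^2\lesssim\kappa_{\mathsf t}\mathsf b_{\mathsf t},\qquad |J_1(\beta_{\mathsf t})-\mathsf B|\lesssim\mathcal E(\mathsf B+\kappa_{\mathsf t}\kappa_{\mathsf s}\mathsf b_{\mathsf t}),$$
$$|\mathcal B-J_1(\beta_{\mathsf t})|\lesssim\mathcal E\big(J_1(\beta_{\mathsf t})+\kappa_{\mathsf s}\,\beta_{\mathsf t}^\top(I-H_{\mathsf s})\beta_{\mathsf t}\big).$$
Moreover, $\beta_{\mathsf t}^\top(I-H_{\mathsf s})\beta_{\mathsf t}\le2\mathsf b_{\mathsf s}+2\|\beta_{\mathsf t}-\beta_*\|^2$. Therefore
$$|\mathcal B-\mathsf B|\lesssim\mathcal E\,\kappa_{\mathsf t}\kappa_{\mathsf s}(\mathsf b_{\mathsf t}+\mathsf b_{\mathsf s}). \tag{13}$$

**Variance.** Write $\beta_{\mathsf s}=\mathsf T\beta_{\mathsf t}$, where the matrix $\mathsf T$ is independent of the teacher. Append $j$ independent noise coordinates to the teacher's inputs, in place of one.

At zero target, the average of $\|\beta_{\mathsf s}\|^2$ over these $j$ noise vectors is $\|\mathsf T\hat H_{\mathsf t}SV\|_F^2$ by (7). Here $V$ has $j$ orthogonal columns of norm $\tau_{\mathsf t}/\sqrt j$. By Corollary 2, this average equals
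$$\tau_{\mathsf t}^2\|\mathsf T\hat H_{\mathsf t}\|_F^2/\hat N_{\mathsf t}$$
up to relative error $\lesssim\mathcal E+j^{-1/2}$. As $j\to\infty$, the average tends to $\mathcal V$ almost surely. So $\mathcal V$ has the same approximation, with relative error $\lesssim\mathcal E$.

Next, (7) gives $\mathsf T=\hat H_{\mathsf s}-\hat H_{\mathsf s}S_{\mathsf s}(I-\hat H_{\mathsf s})$. By Corollary 2, $\|\mathsf T\hat H_{\mathsf t}\|_F^2$ differs from
$$\hat{\mathsf v}=\operatorname{Tr}(\hat H_{\mathsf s}^2\hat H_{\mathsf t}^2)+\frac{\operatorname{Tr}\hat H_{\mathsf s}^2}{\hat N_{\mathsf s}}\operatorname{Tr}\big((I-\hat H_{\mathsf s})^2\hat H_{\mathsf t}^2\big)$$
by $\lesssim\mathcal E(\hat{\mathsf v}+\operatorname{Tr}\hat H_{\mathsf s}^2\wedge\operatorname{Tr}\hat H_{\mathsf t}^2)$.

By (6), $|\operatorname{Tr}\hat H_\ell^2-\operatorname{Tr}D_\ell|\lesssim\mathcal Et_\ell$, so $\operatorname{Tr}\hat H_\ell^2\le2t_\ell$. Apply (6) first to the teacher's features and then to the student's. This yields
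$$|\operatorname{Tr}(\hat H_{\mathsf s}^2\hat H_{\mathsf t}^2)-\operatorname{Tr}(D_{\mathsf s}D_{\mathsf t})|\lesssim\mathcal E(t_{\mathsf s}\wedge t_{\mathsf t}),\qquad|\operatorname{Tr}((I-\hat H_{\mathsf s})^2\hat H_{\mathsf t}^2)-\operatorname{Tr}(E_{\mathsf s}D_{\mathsf t})|\lesssim\mathcal Et_{\mathsf t}.$$
Let $\mathsf u=t_{\mathsf s}\wedge t_{\mathsf t}+t_{\mathsf s}t_{\mathsf t}/N_{\mathsf s}$, and note that $\mathsf v\le\mathsf u$. With Lemma 1, we conclude that
$$|\mathcal V-\tau_{\mathsf t}^2\mathsf v/N_{\mathsf t}|\lesssim\mathcal E\,\tau_{\mathsf t}^2\mathsf u/N_{\mathsf t}. \tag{14}$$

**Use of Assumption 2.** The lower bound in (12) gives $\mathsf b_{\mathsf t},\mathsf b_{\mathsf s}\le\mathsf C_*\mathsf B$. Let $H$ be the smaller of $H_{\mathsf t}$ and $H_{\mathsf s}$. By Hölder's inequality,
$$\mathsf v\ge\operatorname{Tr}H^4\ge(\operatorname{Tr}H^2)^3/(\operatorname{Tr}H)^2\ge(t_{\mathsf s}\wedge t_{\mathsf t})/\mathsf C_*^3 .$$
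Furthermore,
$$A_1\succeq H_{\mathsf s}^2+(\kappa_{\mathsf s}-1)(I-H_{\mathsf s})^2\succeq(1-1/\kappa_{\mathsf s})I=(\operatorname{Tr}D_{\mathsf s}/n_{\mathsf s})I,$$
so $\mathsf v\ge t_{\mathsf s}t_{\mathsf t}/(\mathsf C_*^2n_{\mathsf s})$. Thus $\mathsf u\le2\mathsf C_*^3\kappa_{\mathsf s}\mathsf v$, and (13)–(14) give the theorem. ∎

## B Basic deterministic equivalents

The notation of Appendices B and C is local to them.

**Theorem 4.** Let the rows $z_1,\dots,z_n\in\mathbb R^d$ of $Z$, with $d<\infty$, be i.i.d. and satisfy $\mathbb Ezz^\top=I$ and (HW). Let $0\preceq H\preceq I$ and $\eta>0$. Suppose that $N=n-\operatorname{Tr}H^2>0$, and set
$$\vartheta=\log(en/N)+|n\eta+\operatorname{Tr}H-n|,\qquad\epsilon=\vartheta/\sqrt N .$$
If $Q\epsilon\le1$, there are an event $\Omega$ with $\mathbb P(\Omega^c)\le Ce^{-q}$ and a symmetric random matrix $S$ such that
$$\big(I-H+HZ^\top Z/(n\eta)\big)^{-1}=I+HS\quad\text{on }\Omega. \tag{15}$$
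Moreover, for every deterministic unit vector $v$ and p.s.d. matrix $A$,
$$\big\|1_\Omega\,(v^\top SASv-\operatorname{Tr}A/N)\big\|_{L^q}\lesssim(\|A\|_F+\epsilon\operatorname{Tr}A)/N, \tag{16}$$
$$\big\|1_\Omega\operatorname{Tr}(H(I-H)S)\big\|_{L^q}\lesssim\vartheta. \tag{17}$$

Taking $A$ of rank one in (16) gives, for all deterministic vectors $u,v$,
$$\|1_\Omega\,u^\top Sv\|_{L^q}\lesssim\|u\|\|v\|/\sqrt N. \tag{18}$$

**Corollary 2.** For deterministic matrices $Y,B,V$, let
$$\mathsf m=\|Y\|_F^2+\|B\|_F^2\|V\|_F^2/N,\qquad\mathsf o=\min\{\|B\|^2\|V\|_F^2,\ \|B\|_F^2\|V\|^2\}.$$
With probability at least $1-Ce^{-q}$,
$$\big|\|Y+BSV\|_F^2-\mathsf m\big|\lesssim\epsilon\mathsf m+\sqrt{\mathsf m\mathsf o/N}.$$
In particular, the left side is $\lesssim(\epsilon+\operatorname{er}(B^\top B)^{-1/2})\mathsf m$, and it is also $\lesssim\epsilon(\mathsf m+\mathsf o)$.

*Proof.* Apply (16) and (18) to each column of $V$, and sum the $L^q$ norms. The quadratic term has error
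$$\lesssim\|V\|_F^2\big(\|B\|\|B\|_F+\epsilon\|B\|_F^2\big)/N,$$
and the cross term is $\lesssim\|B\|\|Y\|_F\|V\|_F/\sqrt N$. This gives the bound with the first entry of the minimum. Transposing gives the second, because $S$ is symmetric. Markov's inequality concludes. ∎

## C Proof of Theorem 4

For martingale differences $d_k$ and $q\ge2$, the inequalities of Burkholder, Doob and Minkowski give
$$\Big\|\max_j\Big|\sum_{k<j}d_k\Big|\Big\|_{L^q}\le Cq\Big(\sum_k\|d_k\|_{L^q}^2\Big)^{1/2}. \tag{19}$$
We write $O_q(b)$ for a random variable whose $L^q$ norm is $\lesssim b$. In one-step estimates, this norm is conditional on the past. All estimates also hold with $q$ replaced by a fixed multiple of $q$, so we may use Hölder's inequality freely.

### C.1 The interpolation

Put
$$h=\operatorname{Tr}H^2/n,\qquad N_k=n-kh,\qquad\bar a_k=h/N_k,\qquad m_k=N+n-k,\qquad\delta_k=\vartheta\sqrt N\,m_k^{-2}+m_k^{-3/2}.$$
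Then $m_k/2\le N_k\le m_k$, $N_{k+1}=(1-\bar a_k)N_k$ and $\bar a_{k+1}=\bar a_k+\bar a_k^2+O(m_k^{-3})$. Summing over $0\le k<n$,
$$\sum m_k^{-1}\le\vartheta,\quad\sum m_k^{-3/2}\le\frac2{\sqrt N},\quad\sum m_k^{-2}\le\frac1N,\quad\sum\delta_k\le3\epsilon,\quad\sum\frac1{N_kN_{k+1}}=\frac1N. \tag{20}$$

Starting from $S_0=0$, define
$$U_k=I+HS_k,\qquad P_k=U_kH/n,\qquad R_k=(I-P_k)^{-1},\qquad\sigma_k=\eta+z_{k+1}^\top P_kR_kz_{k+1},$$
$$\Gamma_k=R_k-\frac{R_kz_{k+1}z_{k+1}^\top R_k}{\sigma_k\vee\frac12},\qquad S_{k+1}=S_k+\frac1nU_k^\top\Gamma_kU_k .$$
The matrices $S_k$, $P_k$ and $\Gamma_k$ are symmetric, and
$$U_{k+1}=(I+P_k\Gamma_k)U_k,\qquad P_{k+1}=P_k+P_k\Gamma_kP_k .$$

If $\sigma_k\ge\frac12$, the Sherman–Morrison formula gives
$$I+P_k\Gamma_k=(I-P_k+P_kz_{k+1}z_{k+1}^\top/\eta)^{-1}.$$
So, as long as $\sigma_0,\dots,\sigma_{k-1}\ge\frac12$, induction yields
$$U_k^{-1}=I+\frac Hn\sum_{i\le k}\big(z_iz_i^\top/\eta-I\big). \tag{21}$$
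Let $\Pi$ be the projector onto the range of $H$. The matrix $P_k$ vanishes on $\ker H$. On the range of $H$, (21) gives
$$P_k^{-1}=(n-k)I+G_k,\qquad G_k=n(H^{-1}-I)+\frac1\eta\sum_{i\le k}\Pi z_iz_i^\top\Pi\succeq0. \tag{22}$$

Let $s_k=\eta+\operatorname{Tr}P_k$ and $a_k=\operatorname{Tr}P_k^2$. Call the time $k$ *regular* if $\sigma_i\ge\frac12$ for all $i<k$ and
$$\text{(i) }\|P_k\|\le K_0/m_k,\qquad\text{(ii) }|s_k-1|\le m_k^{-1/2},\qquad\text{(iii) }|a_k-\bar a_k|\le\vartheta\sqrt N/m_k^2 .$$
The constant $K_0=K_0(\mathsf C_x)$ is fixed in C.3.

Let $T$ be the first time in $\{0,\dots,n\}$ that is not regular, with $T=\infty$ if there is none. Set $\Omega=\{T=\infty\}$ and $S=S_{n\wedge T}$. Then (21) proves (15).

All processes below are stopped at $T$, and increments are considered only for $k<T\wedge n$. At such times, $0\preceq P_k\preceq I/2$ and $a_k\le3/m_k$. All stopped quantities have finite moments, since $n$ and $d$ are finite. We write $\mathbb E_k$ for expectation given $z_1,\dots,z_k$, and drop the index $k$ within a step.

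### C.2 One-step estimates

**Lemma 2.** Let $[X]=\|X\|_F+\|X\|_1/\sqrt m$. At a regular time, the following hold for $X,B,V,v$ determined by the past.

(a) $\mathbb E_k\operatorname{Tr}(X\Gamma)=(s-1)\operatorname{Tr}X+O([X]/\sqrt m)$, and $\operatorname{Tr}(X\Gamma)=O_q([X])$. In particular, $\|\mathbb E_k\Gamma\|\le C/\sqrt m$.

(b) $\|B\Gamma V\|_F=O_q(\|B\|_F\|V\|_F)$.

(c) If $X\succeq0$, then $\mathbb E_k\,v^\top\Gamma X\Gamma v=\|v\|^2(\operatorname{Tr}X+O([X]))$.

(d) $a_{k+1}=a+a^2+2\operatorname{Tr}((P^3-aP^2)\Gamma)+O_q(m^{-3})$.

*Proof.* Write $\Gamma=R-\gamma\zeta\zeta^\top$, with $\zeta=Rz$ and $\gamma=1/(\sigma\vee\frac12)\le2$. We have $\|R-I\|=O(1/m)$ and $\mathbb E_k\sigma=s+O(1/m)$. By (HW) and (ii), $\|\sigma-1\|_{L^q}\le Cq/\sqrt m$. Since $\gamma$ is Lipschitz in $\sigma$ and $\gamma=1-(\sigma-1)+O((\sigma-1)^2)$,
$$\gamma-1=O_q(m^{-1/2}),\qquad\mathbb E_k\gamma=1-(s-1)+O(1/m).$$

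Again by (HW),
$$\zeta^\top X\zeta=\operatorname{Tr}X+O(\|X\|_1/m)+\Delta,$$
where $\Delta=O_q(\|X\|_F)$ is centered. Therefore
$$\operatorname{Tr}(X\Gamma)=(1-\gamma)\operatorname{Tr}X-\Delta-(\gamma-1)\Delta+O(\|X\|_1/m),$$
which proves (a).

Part (b) follows from $\|B\Gamma V\|_F\le2\|B\|_F\|V\|_F+2\|B\zeta\|\|V^\top\zeta\|$.

For (c), expand
$$v^\top\Gamma X\Gamma v=v^\top RXRv-2\gamma(v^\top\zeta)(\zeta^\top XRv)+(v^\top\zeta)^2\gamma^2\zeta^\top X\zeta .$$
The first two terms have mean $O(\|X\|\|v\|^2)$. In the third, $\gamma^2\zeta^\top X\zeta-\operatorname{Tr}X$ has $L^2$ norm $O([X])$. Also, $(v^\top\zeta)^2$ has mean $\|v\|^2(1+O(1/m))$ and $L^2$ norm $O(\|v\|^2)$. Cauchy–Schwarz gives (c).

For (d), start from $a_{k+1}=a+2\operatorname{Tr}(P^3\Gamma)+\|P\Gamma P\|_F^2$. Since $\operatorname{Tr}P^4=O(m^{-3})$,
$$\|P\Gamma P\|_F^2=(\gamma\|P\zeta\|^2)^2+O_q(m^{-3}).$$
Finally, $\gamma\|P\zeta\|^2=a-\operatorname{Tr}(P^2\Gamma)+O(m^{-2})$, and $\operatorname{Tr}(P^2\Gamma)=O_q(m^{-3/2})$ by (a). Squaring gives (d). ∎

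### C.3 Probability of $\Omega$

**Conditions (ii) and (iii).** Let $x_k=N_k(s_k-1)$ and $u_k=N_k^2(a_k-\bar a_k)$. Then $|x_0|\le\vartheta$ and $u_0=0$. We have $s_{k+1}=s+\operatorname{Tr}(P^2\Gamma)$, and
$$[P^2]=O(m^{-3/2}),\qquad\|P^3-aP^2\|_1=O(m^{-2}),\qquad[P^3-aP^2]=O(m^{-5/2}).$$
Lemma 2(a) and (d) give
$$\mathbb E_kx_{k+1}=(1-\bar a)(1+a)\,x_k+O(1/m),$$
$$\mathbb E_ku_{k+1}=(1-\bar a)^2(1+a+\bar a)\,u_k+O((1+|x_k|)/m).$$
By (iii), both multipliers are $1+O(\delta_k)$. Both centered increments are $O_q(m^{-1/2})$.

Let $x^*$ and $u^*$ be the maxima of $|x_k|$ and $|u_k|$ over $k\le T\wedge n$. By (19) and (20),
$$\|x^*\|_{L^q}\lesssim\vartheta+\epsilon\|x^*\|_{L^q},\qquad\|u^*\|_{L^q}\lesssim\vartheta(1+\|x^*\|_{L^q})+\epsilon\|u^*\|_{L^q}.$$
Absorbing the last term of each inequality gives
$$\|x^*\|_{L^q}\lesssim\vartheta,\qquad\|u^*\|_{L^q}\lesssim\vartheta^2. \tag{23}$$
A failure of (ii) at time $T$ forces $x^*\ge\sqrt N/2$. A failure of (iii) forces $u^*\ge\vartheta\sqrt N/4$. By Markov's inequality, each has probability at most $e^{-q}$.

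**Denominators.** By (HW), the probability that $\sigma_k<\frac12$ for some $k<T\wedge n$ is at most $\sum_kCe^{-c\sqrt{m_k}}$. This is at most $e^{-q}$, because $N\ge Q^2$.

**Condition (i).** Let $c_0\le1$ be the constant of Lemma 4, and set $j=\lfloor c_0N/2\rfloor$. We may assume that (22) holds up to time $T\wedge n$. For $k\le n-j$, it gives
$$\|P_k\|\le\frac1{n-k}\le\frac{1+N/j}{m_k}.$$

For later times, condition on the past at $k_0=n-2j$, and suppose that $k_0$ is regular. For $x\ge0$ and $b>0$, considering $x\ge2j$ and $x<2j$ separately shows that
$$\frac1{x+b}\le\frac2{x+2j}+\frac{16j^2}{b(x+2j)^2}.$$
Take $b=j^2/N\le c_0j/2$ and sum over the eigenvalues of $G_{k_0}$. This gives
$$\operatorname{Tr}(G_{k_0}+b)^{-1}\le2\operatorname{Tr}P_{k_0}+16Na_{k_0}\le52 .$$
Since $\eta\le2$, Lemma 4 applies to the next $j$ samples. With probability at least $1-e^{-c_0j}\ge1-e^{-q}$, it yields $G_{n-j}\succeq(c_0j-b)I\succeq(c_0j/2)I$. Then, for $k\ge n-j$,
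$$\|P_k\|\le\frac{2}{c_0j}\le\frac{2(1+N/j)}{c_0m_k}.$$
So (i) holds with $K_0=10/c_0^2$. Altogether, $\mathbb P(\Omega^c)\le4e^{-q}$.

### C.4 Growth of norms

For a vector $f$ determined by the past,
$$\|(I+P\Gamma)f\|^2=\|f\|^2+2(Pf)^\top\Gamma f+f^\top\Gamma P^2\Gamma f .$$
Lemma 2(a)–(c) and (iii) therefore give
$$(1-\bar a)\|(I+P\Gamma)f\|^2=\|f\|^2\big(1+O(\delta_k)+d_k\big),\qquad\mathbb E_kd_k=0,\quad d_k=O_q(1/m). \tag{24}$$

Let $f_k=\sqrt{N_k/n}\,U_kv$ for a unit vector $v$. Summing (24) with (19) and (20),
$$\max_k\big\|\,\|f_k\|^2-1\big\|_{L^q}\lesssim\epsilon\max_k\big\|\,\|f_k\|^2\big\|_{L^q}.$$
After absorbing, we obtain
$$\|f_k\|^2=1+O_q(\epsilon). \tag{25}$$

Thus $\Xi_k=(N_k/n)U_k^\top U_k-I$ satisfies the hypothesis of Lemma 3 with $\delta\lesssim\epsilon$. Define
$$X_k=(N_k/n)\,U_kAU_k^\top,\qquad\Phi=\|A\|_F+\epsilon\operatorname{Tr}A .$$
The matrices $X_k$ and $A^{1/2}(I+\Xi_k)A^{1/2}$ have the same spectrum. Since $m_k^{-1/2}\le\epsilon$, it follows that
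$$\operatorname{Tr}X_k=\operatorname{Tr}A+O_q(\Phi),\qquad[X_k]=O_q(\Phi). \tag{26}$$

### C.5 Proof of (16)

Let $y_k=\sqrt{N_k/n}\,U_kAS_kv$. The recursion for $S_k$ gives the exact identities
$$v^\top S_{k+1}AS_{k+1}v-v^\top S_kAS_kv=\frac2{N_k}y^\top\Gamma f+\frac1{N_k^2}f^\top\Gamma X\Gamma f, \tag{27}$$
$$y_{k+1}=\sqrt{1-\bar a}\,(I+P\Gamma)(y+b),\qquad b=X\Gamma f/N_k .$$

**Bounding $y_k$.** Put $\omega=[X]\|f\|$. By (25) and (26), its unconditional $L^{2q}$ norm is $\lesssim\Phi$. Use Lemma 2(b), factoring $X=X^{1/2}X^{1/2}$ where it stands between two copies of $\Gamma$. This gives the conditional bounds
$$\|b\|+\|P\Gamma b\|=O_q(\omega/m),\qquad\|P\Gamma y\|=O_q(\|y\|/\sqrt m),$$
$$|y^\top P\Gamma b|\le\|X^{1/2}\Gamma Py\|\,\|X^{1/2}\Gamma f\|/N_k=O_q(\|y\|\omega m^{-3/2}).$$
Expanding the square,
$$\|(I+P\Gamma)(y+b)\|^2=\|(I+P\Gamma)y\|^2+2y^\top b+O_q\big(\|y\|\omega m^{-3/2}+\omega^2m^{-2}\big).$$
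Here $y^\top b=O_q(\|y\|\omega/m)$. By Lemma 2(a), its conditional mean is $O(\|y\|\omega m^{-3/2})$.

Let $\mathsf y=\max_k\|\,\|y_k\|\,\|_{L^{2q}}$. Apply (24) to the first term, and sum from $y_0=0$ using (19) and (20). We get
$$\mathsf y^2\lesssim\epsilon\,\mathsf y^2+\mathsf y\,\Phi/\sqrt N+\Phi^2/N,\qquad\text{hence}\qquad\mathsf y\lesssim\Phi/\sqrt N .$$

**Summing (27).** By Lemma 2(a), (25) and (19), the sum of the first terms has $L^q$ norm
$$\lesssim\mathsf y\Big(\sum m_k^{-3/2}+\big(\sum m_k^{-2}\big)^{1/2}\Big)\lesssim\Phi/N .$$

By Lemma 2(c), (25) and (26), the second term has conditional mean $(\operatorname{Tr}A+O_q(\Phi))/N_k^2$. By (20), $\sum N_k^{-2}=N^{-1}+O(N^{-2})$. So these means sum to $\operatorname{Tr}A/N+O_q(\Phi/N)$.

By Lemma 2(b), the centered part of the second term has $L^q$ norm $\lesssim\operatorname{Tr}A/m_k^2$. By (19), its sum has norm $\lesssim N^{-3/2}\operatorname{Tr}A\le\Phi/N$. This proves (16).

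### C.6 Proof of (17)

Let $W=H(I-H)$. Then $\operatorname{Tr}W\le N+\vartheta\le2N$. The increment of $\operatorname{Tr}(WS_k)$ is $\operatorname{Tr}(F_k\Gamma_k)$, where, by (22),
$$F_k=U_kWU_k^\top/n=P_k\,n(H^{-1}-I)\,P_k\preceq P_k .$$
By (25), $\operatorname{Tr}F_k=O_q(N/m_k)$. Since $\|F_k\|_F^2\le\|P_k\|\operatorname{Tr}F_k$, we also have $[F_k]=O_q(\sqrt N/m_k)$. Lemma 2(a), (23) and (19) now bound the $L^q$ norm of the sum by
$$\lesssim\sum_k\big(\vartheta Nm_k^{-2}+\sqrt Nm_k^{-3/2}\big)+\Big(\sum_kNm_k^{-2}\Big)^{1/2}\lesssim\vartheta .\qquad∎$$

## D Technical lemmas

**Lemma 3.** Let $q\ge2$, and let $\Xi$ be a symmetric random matrix with $\|v^\top\Xi v\|_{L^q}\le\delta\|v\|^2$ for all $v$. Then, for deterministic $B$ and $V$,
$$\big\|\,\|B\Xi V\|_F\big\|_{L^q}\le\delta\|B\|_F\|V\|_F .$$

*Proof.* Polarization gives $\|u^\top\Xi v\|_{L^q}\le\delta\|u\|\|v\|$. Apply Minkowski's inequality in $L^{q/2}$ to the sum of the squared entries of $B\Xi V$. ∎

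The next lemma is a simple instance of the barrier argument of Srivastava and Vershynin (2013).

**Lemma 4.** There is $c_0=c_0(\mathsf C_x)\in(0,1]$ with the following property. Let $G\succ0$ satisfy $\operatorname{Tr}G^{-1}\le52$, and let $z_1,\dots,z_j$ be as in Theorem 4. Then, with probability at least $1-e^{-c_0j}$,
$$G+\tfrac12\sum_{i\le j}z_iz_i^\top\succeq c_0jI .$$

*Proof.* Let $F=G^{-1}$ and $0<\delta\le1/104$. The matrix $(G-\delta)^{-1}$ commutes with $F$ and lies between $F$ and $2F$. By Sherman–Morrison,
$$\operatorname{Tr}\big(G-\delta+\tfrac12zz^\top\big)^{-1}\le\operatorname{Tr}F+2\delta\operatorname{Tr}F^2-\frac{z^\top F^2z}{2+2z^\top Fz}.$$
By (HW) and the Paley–Zygmund and Markov inequalities, the event
$$z^\top F^2z\ge\tfrac12\operatorname{Tr}F^2,\qquad z^\top Fz\le C$$
has probability at least $c$. For a small constant $\delta$, the right side above is at most $\operatorname{Tr}F$ on this event.

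Process the samples in order. Replace $G$ by $G-\delta+\frac12zz^\top$ when the event occurs, and by $G+\frac12zz^\top$ otherwise. Both positivity and the trace bound are preserved. The number of subtractions stochastically dominates a $\operatorname{Binomial}(j,c)$ variable, and Chernoff's bound concludes. ∎

**Lemma 5.** If $Y$ is a Gaussian vector with any mean and covariance $V$, then for every real $x$,
$$\mathbb P\big(|\|Y\|^2-x|\ge\|V\|_F\big)\ge1/324 .$$

*Proof.* The variable $f=\|Y\|^2-x$ satisfies $\mathbb Ef^2\ge\operatorname{Var}f\ge2\|V\|_F^2$. Gaussian hypercontractivity for polynomials of degree two gives $\mathbb Ef^4\le81(\mathbb Ef^2)^2$. Apply the Paley–Zygmund inequality to $f^2$. ∎

## E Rates under source and capacity conditions

Constants may now depend also on $\alpha,c_1,L$, and on $r$ in the Example.

### E.1 Proof of Corollary 1

**Fixed points.** For $\mu\le1$, comparison with integrals gives
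$$t\asymp w\asymp\operatorname{Tr}H^2\asymp\|W\|_F^2\asymp\mu^{-1/\alpha}.$$
By (1), $t\le n\wedge p$ and $\mu\ge\lambda/n$. Conversely, (1) shows that either $t\ge(n\wedge p)/2$ or $\mu\le4\lambda/n$. For large $\mathsf k_\ell$, it follows that $\mu_\ell\asymp\mathsf k_\ell^{-\alpha}$.

**Sampling terms.** We have $M=p-t+w\asymp p$. We claim that also $N\asymp n$. This is immediate from (2) if $t\le n/2$ or $p\le(1-c_1)n$. Otherwise $w\asymp n$ and $\mu\asymp n^{-\alpha}$, and (4) leaves two cases.

- If $n\le(1-c_1)p$, then $N\ge\frac12\min(w,p-t)\ge cn$.
- If $\lambda\ge c_1n^{1-\alpha}$, then $N\ge n-t\ge\lambda/\mu\ge cn$.

Hence $\kappa_\ell\le C$ and $\mathcal E_\ell\le C\mathsf k^{-1/2}$.

**Effective ranks.** By (3), each of $A_\ell H_\ell^2$, $A_\ell W_\ell$ and $W_\ell$ is a nonnegative combination of products of boundedly many factors $H_j$ and $I-H_j$. Every such product $X$ contains a factor $H_j$, so its diagonal attains its maximum at some index $i_0$.

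For $i_0\le i\le2(i_0\vee\mathsf k)$, the bound $\mu_j\mathsf k^\alpha\le C$ gives
$$(H_j)_{ii}=(1+\mu_ji^\alpha)^{-1}\ge c\,(H_j)_{i_0i_0},\qquad(I-H_j)_{ii}\ge(I-H_j)_{i_0i_0}.$$
Thus $\operatorname{Tr}X\ge c\,\mathsf k\|X\|$. This inequality is preserved by nonnegative combinations, so $\mathsf r_\ell\ge c\,\mathsf k$. Theorem 1 concludes. ∎

**The Example.** For $r<1/2$, both $\beta_*^\top(I-H)\beta_*$ and $\|(I-H)\beta_*\|^2$ are of order $\mu^{2r}$. So Assumption 2 holds, and (12) gives $\mathsf B=O(\mathsf k^{-2\alpha r})=O(\mathsf k/n)$. By A.5, $\mathsf v\asymp\mathsf u\asymp\mathsf k$. Hence $\mathsf R\asymp\mathsf k/n$. For the ridgeless teacher, the variance term $\operatorname{Tr}D/N$ is of constant order.

### E.2 Proof of Theorem 3

We argue with $d$ finite and sufficiently large, with constants independent of $d$. The conclusions pass to $d=\infty$ as in A.1.

**Part (a).** Given all inputs and weights, $\beta_{\mathsf s}$ is Gaussian. Its covariance $V$ does not depend on the target.

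Let $H_0=\Sigma(\Sigma+\mathsf k^{-\alpha})^{-1}$. The arguments of A.4 and E.1 apply unchanged to the terminal function $J_2(x)=\|H_0x\|^2$ with zero target. The corresponding equivalent is at least
$$\tau_{\mathsf t}^2\operatorname{Tr}(H_0^2H_{\mathsf s}^2H_{\mathsf t}^2)/n_{\mathsf t}\ge c\,\tau_{\mathsf t}^2\mathsf k/n_{\mathsf t}.$$
So, at zero target, $\|H_0\beta_{\mathsf s}\|^2\ge c\,\tau_{\mathsf t}^2\mathsf k/n_{\mathsf t}$ with probability at least $3/4$. By the conditional Markov inequality, $\|H_0\beta_{\mathsf s}\|^2\le4\operatorname{Tr}(H_0^2V)$ with probability at least $3/4$.

Since $\|H_0^2\|_F\asymp\sqrt{\mathsf k}$, with probability at least $1/2$ we have
$$\|V\|_F\ge\operatorname{Tr}(H_0^2V)/\|H_0^2\|_F\ge c\,\tau_{\mathsf t}^2\sqrt{\mathsf k}/n_{\mathsf t}.$$
Now apply Lemma 5 to $\beta_*-\beta_{\mathsf s}$, conditionally on the inputs and weights.

**Part (b).** Here $n=\mathsf k^4$, $\mu_{\mathsf t}\asymp\mathsf k^{-8}$, $\mu_{\mathsf s}\asymp\mathsf k^{-3}$ and $\|\Sigma^{-1}\beta_*\|\le C$. By (3) and (9),
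$$\mathsf R=O(\mu_{\mathsf s}^2+\mu_{\mathsf s}\mathsf k/n+\mu_{\mathsf t})=O(\mathsf k^{-6}),\qquad\|\beta_{\mathsf t}-\beta_*\|=O_P(\mathsf k^{-4}).$$

From now on, unindexed quantities refer to the student. Put
$$\eta=1-t/n,\qquad X=\Psi^\top\Psi/(n\eta)-I,\qquad Y=H^{1/2}XH^{1/2},\qquad v=W^{1/2}\beta_* .$$
Then $\|v\|^2\asymp\mathsf k^{-3}$. Gaussian second moments give
$$\mathbb E\|Y\|_F^2=O(\mathsf k^2/n)=O(\mathsf k^{-2}),\qquad\mathbb E\|H^{1/2}Xv\|^2=O(\mathsf k\|v\|^2/n)=O(\mathsf k^{-6}).$$
Use the identities
$$I-\hat H=(I-H)^{1/2}(I+Y)^{-1}(I-H)^{1/2},\qquad (I+Y)^{-1}=I-Y+(I+Y)^{-1}Y^2 .$$
They yield
$$(I-\hat H)\beta_*=\zeta+O_P(\mathsf k^{-4}),\qquad\zeta:=(I-H)\beta_*-W^{1/2}Xv,\qquad\|\zeta\|=O_P(\mathsf k^{-3}).$$
By (7) and (16),
$$\|\beta_{\mathsf s}-\hat H\beta_{\mathsf t}\|^2=O_P\big(\mathsf k\,\|(I-\hat H)\beta_{\mathsf t}\|^2/n\big)=O_P(\mathsf k^{-9}).$$
Therefore $\beta_*-\beta_{\mathsf s}=\zeta+O_P(\mathsf k^{-4})$, and
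$$\mathcal R=\|\zeta\|^2+O_P(\mathsf k^{-7}). \tag{28}$$

Given $\Psi v$, the vector $\zeta$ is Gaussian with covariance
$$\frac{\|\Psi v\|^2}{(n\eta)^2}\,W^{1/2}\Big(I-\frac{vv^\top}{\|v\|^2}\Big)W^{1/2}.$$
With probability tending to one, the Frobenius norm of this matrix is at least
$$c\,n^{-1}\|v\|^2(\|W\|_F-1)\ge c\,\mathsf k^{-13/2}.$$
By Lemma 5, $|\|\zeta\|^2-x|\ge c\,\mathsf k^{-13/2}$ with probability bounded below, uniformly in $x$. The remainder in (28) is of smaller order. Since $\mathsf R=O(\mathsf k^{-6})$, this proves (b). ∎
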